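# Bounded Rejection and Geometric Ergodicity of Tame Metropolis-Hastings Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Atchadé and Perron conjectured that an ergodic Metropolis-Hastings chain is geometrically ergodic whenever its rejection probability stays away from one. We prove this on $\mathbb R^d$ under three assumptions, none of which can be dropped: the target and the algorithm are definable in an o-minimal structure, the moves do not concentrate on thin sets, and the target has an exponential moment. The proposal may be non-local and asymmetric, and may use auxiliary variables. If moreover all exponential moments are finite, the essential spectrum of the chain is the essential range of the rejection probability. The moment condition is also necessary for the Langevin algorithm with a definable $C^1$ potential, and for short-trajectory Hamiltonian Monte Carlo with a definable $C^2$ potential of bounded Hessian. For general proposals, removing it makes geometric ergodicity undecidable.

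*Key words:* Geometric ergodicity, Metropolis-Hastings algorithm, essential spectrum, o-minimal structures.

*MSC Numbers:* 60J05, 60J22, 65C05, 03C64

## 1 Introduction

A Metropolis-Hastings (MH) chain samples from a distribution $\pi$ by proposing moves and rejecting some of them. Central limit theorems for its output are usually obtained through geometric ergodicity. This property fails if the rejection probability $r$ has essential supremum one (Roberts and Tweedie (1996a)). Atchadé and Perron (2007) proved the converse when the operator $U$ describing the accepted moves is compact, and conjectured that compactness is superfluous. Taken literally, the conjecture is false: a Gaussian random walk with a Cauchy target has $\sup r<1$ and is not geometrically ergodic (Mengersen and Tweedie (1996)). The remaining question is whether, heavy tails aside, rejection is the only obstruction for the algorithms used in practice.

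Existing answers concern particular proposals. For the random walk, Jarner and Hansen (2000) characterize geometric ergodicity by an acceptance condition when the radial derivative of $\log\pi$ tends to $-\infty$. For the Langevin algorithm (MALA) and Hamiltonian Monte Carlo (HMC), Roberts and Tweedie (1996b) and Livingstone et al. (2019) assume that proposals drift inwards and that inward moves are asymptotically accepted. Durmus et al. (2020) and Durmus and Moulines (2022) use smoothness and convexity-type conditions instead. Andrieu et al. (2024) derive spectral gaps for the random walk and Crank-Nicolson algorithms from a bound on $r$ and an isoperimetric inequality; see also Liu and Tong (2026) and Power (2026). Kim and Rao (2026) treat reversible proposals that have a spectral gap themselves.

We prove the conjecture for all *tame* algorithms with non-degenerate noise, provided that $\pi$ has an exponential moment (Theorem 2.1). Tameness holds, for example, when the density $\pi$ and one step of the algorithm are computed by a bounded number of arithmetic operations, exponentials, logarithms and comparisons, the randomness coming from Gaussian and uniform variables. No convexity, continuity, isoperimetry or inward drift is assumed. The result is qualitative and gives no numerical rate.

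When all exponential moments are finite, we show that $U$ is in fact compact for these algorithms (Theorem 2.2). The description of the spectrum by the range of $r$, due to Liu (1996) and Atchadé and Perron (2007) for the independence sampler, then holds up to isolated eigenvalues. Section 3 shows that the moment condition is necessary for a class of gradient algorithms, and that for general proposals no computable criterion can replace it.

The proofs take place on the space of pairs (current state, next state). We first show that, up to a small error, the stationary flux of accepted moves is spread over cubes of a fixed size. We then show that every distant cube overlaps another one that carries geometrically more flux. Together these facts keep $\pm1$ out of the essential spectrum. The reduction to definable curves in the second step is borrowed from Kurdyka (1998) and from tame optimization (Ioffe (2009)).

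## 2 Geometric Ergodicity of Tame Metropolis-Hastings Chains

We write $\pi$ both for a probability density on $\mathbb R^d$ and for the corresponding measure. It has an *exponential moment* if $\int e^{s|x|}\pi(dx)<\infty$ for some $s>0$. We consider transition kernels

$$P(x,dy)=p(x,y)\,dy+r(x)\delta_x(dy) \tag{2.1}$$

whose *flux* $a(x,y):=\pi(x)p(x,y)$ is symmetric almost everywhere. The classical algorithm with proposal density $q$ has

$$a(x,y)=\min\{\pi(x)q(x,y),\ \pi(y)q(y,x)\}.$$

We call every kernel (2.1) with symmetric flux an MH chain, so as to include HMC and other algorithms with auxiliary variables. The chain is *ergodic* if $\|P^n(x,\cdot)-\pi\|_{var}\to0$ for $\pi$-a.e. $x$. It is *geometrically ergodic* if this distance is at most $C(x)\rho^n$, with $\rho<1$ and $C$ finite $\pi$-a.e.

On $L^2(\pi)$ the kernel induces the self-adjoint operator $K=M_r+U$, where $M_rf=rf$ and $Uf(x)=\int p(x,y)f(y)\,dy$. Let $K_0$ be the restriction of $K$ to functions of mean zero. For $\lambda=\pm1$, expanding the square gives

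$$D_\lambda(f):=\iint\big(f(x)-\lambda f(y)\big)^2a(x,y)\,dx\,dy\le2\langle f,(I-\lambda K)f\rangle, \tag{2.2}$$

with equality for $\lambda=1$. We shall use the following known results.

**Proposition 2.1.** *Let $P$ be an ergodic MH chain.*

1. *It is geometrically ergodic if and only if $\|K_0\|<1$ (Roberts and Rosenthal (1997), Roberts and Tweedie (2001)).*
2. *Neither $1$ nor $-1$ is an eigenvalue of $K_0$ (Chan and Geyer (1994)).*
3. *If it is geometrically ergodic, then $\operatorname{ess\,sup}r<1$ (Roberts and Tweedie (1996a), Proposition 5.1).*

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called *definable*. It contains the semialgebraic sets and is stable under Boolean operations, products and projections, and its members in $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is, and a family $(G_t)$ is definable if $\{(t,w):w\in G_t\}$ is. Anything described by a first-order formula in definable objects is definable. This covers compositions, derivatives, infima and interiors.

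We fix an o-minimal structure in which $\exp$ is definable. Such structures exist (Wilkie (1996)), and the normal distribution function may be included too (Speissegger (1999)). We need four standard facts (van den Dries (1998), Chapters 3, 6 and 7).

- **(O1)** In a definable family of sets, the number of connected components is bounded.
- **(O2)** A definable set is Borel and differs from its interior by a null set. A definable map on an open set is $C^2$ on an open subset of full measure, which can be taken to depend definably on parameters.
- **(O3)** A definable function on $(t_0,\infty)$ is eventually $C^1$ and monotone.
- **(O4)** A definable family of non-empty sets has a definable selection.

We call the chain **tame** if $\pi$ is definable and at least one of the following holds.

- **(T1)** The function $p$ is definable.
- **(T2)** There are a definable probability density $\varphi$ on some $\mathbb R^k$, a definable set $E$ and a definable map $F$ such that, for $\xi\sim\varphi$, all $x$ and all Borel sets $A$,
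$$\int_Ap(x,y)\,dy=\Pr\{(x,\xi)\in E,\ F(x,\xi)\in A\}.$$

In (T2), $\xi$ collects the random numbers used in one step, $F$ is the proposal and $E$ is the event of acceptance.

A set $S\subset\mathbb R^n$ is *$\tau$-thin* if $S=S_1\cup\dots\cup S_n$, where $S_i$ is Borel and meets each line parallel to the $i$-th axis in length at most $\tau$. We call the chain **non-degenerate** if there is a function $\theta$, with $\theta(\tau)\to0$ as $\tau\to0$, such that for $\pi$-a.e. $x$,

$$\int_Sp(x,y)\,dy\le\theta(\tau)\quad\text{for all }\tau>0\text{ and all }\tau\text{-thin }S. \tag{2.3}$$

This holds, for instance, for Gaussian proposals with arbitrary mean and with covariance bounded below (Remark 2.1).

Four lemmas prepare the main theorem. Let $B(w,\tau)=w+[-\tau,\tau]^n$. For a set $G$ and a function $g\ge0$, define the *collar* and the *erosion*

$$\partial_\tau G:=\{w\in G:B(w,\tau)\not\subset G\},\qquad g^\tau(w):=\inf_{B(w,\tau)}g.$$

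Part (a) of the first lemma is a form of the usual tube estimate for tame sets (Yomdin and Comte (2004)).

**Lemma 2.1.** *Let $(G_t)$ and $(g_t)$ be definable families of subsets of $\mathbb R^n$ and of non-negative functions on $\mathbb R^n$. There is $N$ such that, for all $t$ and all $\tau>0$:*

*(a) $\partial_\tau G_t$ is $N\tau$-thin;*

*(b) if $g_t$ is integrable, then $\int(g_t-g_t^\tau)\le\int_Sg_t$ for some $N\tau$-thin set $S$.*

*Proof.* (a) Put $G^0=G_t$ and $G^i=\{w:w+[-\tau,\tau]e_i\subset G^{i-1}\}$, where $e_i$ is the $i$-th basis vector. The collar is the union of the sets $G^{i-1}\setminus G^i$. By (O1), a line parallel to $e_i$ meets $G^{i-1}$ in at most $N_0$ intervals, with $N_0$ independent of $t$, $\tau$ and the line. It therefore meets $G^{i-1}\setminus G^i$ in length at most $2N_0\tau$.

(b) Suppose that an integrable $g\ge0$ is $C^1$ on an open set $G$, and that $\omega_i\,\partial g/\partial w_i\ge0$ on $G$ for some $\omega\in\{-1,1\}^n$ and all $i$. If $w\in G\setminus\partial_{2\tau}G$, then the cube $B(w+\tau\omega,\tau)$ lies in $G$, and $g$ attains its minimum over this cube at the vertex $w$. Thus $g^\tau(w+\tau\omega)=g(w)$, and integration gives

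$$\int_G(g-g^\tau)\le\int_{\partial_{2\tau}G}g. \tag{2.4}$$

By (O2), the signs of the partial derivatives of $g_t$ divide $\mathbb R^n$, up to a null set, into $2^n$ such open sets, definably in $t$. Sum (2.4) over them and apply (a). □

**Lemma 2.2.** *Let $b\ge0$ be definable on $\mathbb R^n$, with $b(w)\le Ce^{-s|w|}$ for some $s>0$. For each $\tau>0$ there is $R$ such that, whenever $|w|>R$, some $w'\in B(w,\tau)$ satisfies $b(w')\ge e^{s\tau/4}b(w)$.*

*Proof.* The set $Z$ of points $w$ with no such $w'$ is definable, and $b>0$ on $Z$. Suppose that $Z$ is unbounded. Then $\{|w|:w\in Z\}$ contains a half-line, and (O4) gives a definable curve $\gamma(t)\in Z$ with $|\gamma(t)|=t$. Put $\beta=b\circ\gamma$.

By (O3), the functions $\gamma_i'$ and $\beta'/\beta$ exist for large $t$ and have limits in $[-\infty,\infty]$. By l'Hôpital's rule these are also the limits of $\gamma_i(t)/t$ and $t^{-1}\log\beta(t)$. Hence $|\gamma'|\le2$ and $\beta'/\beta\le-s/2$ eventually. For large $t$, the point $w'=\gamma(t-\tau/2)$ then contradicts $\gamma(t)\in Z$. □

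Under (T2) the flux is an integral over auxiliary variables and need not be definable. The next lemma deals with this.

**Lemma 2.3.** *Let $P$ be tame and $\varepsilon>0$. There are a symmetric definable function $a_0\ge0$ and a constant $M$ such that $a_0\le a$ a.e. and*

$$\int(a-Ma_0)_+(x,y)\,dy\le\varepsilon\pi(x)\quad\text{for a.e. }x.$$

*Proof.* It suffices to find a definable $p_0\ge0$ such that, for each $x$, we have $p_0(x,\cdot)\le p(x,\cdot)$ a.e. and $\int(p-Mp_0)_+\,dy\le\varepsilon$. We can then take

$$a_0(x,y)=\max\{\pi(x)p_0(x,y),\ \pi(y)p_0(y,x)\}.$$

Under (T1), take $p_0=p$. Under (T2), we may assume $k>d$ by adding unused variables. Choose $\rho$ so that $(-\rho,\rho)^k$ has $\varphi$-measure at least $1-\varepsilon/2$.

We split $\{\xi\in(-\rho,\rho)^k:(x,\xi)\in E\}$ into a bounded number of pieces, definably in $x$. After each splitting we replace the pieces by their interiors, which removes only a null set.

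First, arrange that on each piece $\varphi$ is $C^1$ and $F(x,\cdot)$ is $C^2$ of constant rank. A piece of rank less than $d$ has a null image. It thus has $\varphi$-measure zero by (T2), and we discard it.

Second, arrange that on each piece a fixed $d\times d$ minor $J$ of $\partial F/\partial\xi$ is the largest in absolute value. Write $\xi=(\zeta,\eta)$, where $\zeta$ denotes the $d$ variables of this minor. The map $\Psi(\xi)=(F(x,\xi),\eta)$ is a local diffeomorphism. Its fibres are discrete, hence of bounded cardinality by (O1). Splitting according to lexicographic position in the fibre makes $\Psi$ injective.

On each piece $G$, the map $\Psi$ now carries $\varphi1_G$ to the density $g(y,\eta)=(\varphi/|J|)\circ\Psi^{-1}$, extended by zero outside $\Psi(G)$. A last splitting makes each $\partial g/\partial\eta_i$ either non-negative or non-positive on $\Psi(G)$.

By Cramer's rule and the choice of $J$, the entries of $\partial\zeta/\partial\eta$ at fixed $y$ are bounded by one. Suppose that $B(\xi,2k\tau)\subset G$ and $\Psi(\xi)=(y,\eta)$. Then

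$$\{y\}\times B(\eta,2\tau)\subset\Psi(G).$$

Indeed, the lift of a segment of this cube starting at its centre stays in the compact set $B(\xi,2k\tau)$, so it can be continued to the end of the segment.

Let $g^\tau$ denote erosion in $\eta$ only. Applying (2.4) for almost every $y$ gives

$$\iint(g-g^\tau)\,d\eta\,dy\le\int_{\partial_{2k\tau}G}\varphi.$$

By Lemma 2.1(a), this collar has Lebesgue measure $O(\tau)$, uniformly in $x$. Fix $\tau$ so that the right-hand sides, summed over the pieces, are at most $\varepsilon/2$. Define

$$p_0(x,y)=(2\tau)^{k-d}\sum_G\sup_\eta g^\tau(y,\eta),\qquad M=(\rho/\tau)^{k-d},$$

with $p_0=0$ on the null set where the sum is infinite. For almost every $y$,

$$p_0\le\sum_G\int g\,d\eta\le p,\qquad Mp_0\ge\sum_G\int g^\tau d\eta.$$

Hence $\int(p-Mp_0)_+\,dy\le\int\big(p-\sum_G\int g^\tau d\eta\big)\,dy\le\varepsilon$. □

From now on $w=(x,y)\in\mathbb R^{2d}$, and $a_0^\tau$ is the erosion in all $2d$ variables.

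**Lemma 2.4.** *Let $P$ be non-degenerate, and let $a_0\ge0$ be symmetric and definable with $a_0\le a$ a.e. Put $v=(2\tau)^d$.*

*(a) We have $a_0-a_0^\tau=h_1+h_2$, where $h_1,h_2\ge0$ and, almost everywhere,*

$$\int h_1(x,y)\,dx\le\varepsilon(\tau)\pi(y),\qquad\int h_2(x,y)\,dy\le\varepsilon(\tau)\pi(x),$$

*with $\varepsilon(\tau)\to0$ as $\tau\to0$.*

*(b) For $z$ outside a fixed null set, $\pi(z)\ge v\,a_0^\tau(x,y)$ whenever $z\in B(x,\tau)\cup B(y,\tau)$.*

*(c) If $\int e^{2s|x|}\pi(dx)<\infty$, then $a_0^\tau(w)\le Ce^{-s|w|}$ for some $C=C(s,\tau)$.*

*Proof.* (a) Let $a_1$ be the erosion of $a_0$ in $x$ only, and put $h_1=a_0-a_1$ and $h_2=a_1-a_0^\tau$. Apply Lemma 2.1(b) to the families $a_0(\cdot,y)$ and $a_1(x,\cdot)$, counting $\tau$ as a parameter of the second. These functions are dominated a.e. by $\pi(y)p(y,\cdot)$ and $\pi(x)p(x,\cdot)$ respectively. So (2.3) gives the result with $\varepsilon(\tau)=\theta(N\tau)$.

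(b) Use the symmetry of $a_0$ and the inequality $\pi(z)\ge\int a_0(z,z')\,dz'$, which holds for a.e. $z$.

(c) By (b), $v^2a_0^\tau(w)\le\min\{\pi(B(x,\tau)),\pi(B(y,\tau))\}$. Apply Markov's inequality. □

**Theorem 2.1.** *Let $P$ be an ergodic, tame and non-degenerate MH chain whose target has an exponential moment. Then $P$ is geometrically ergodic if and only if $\operatorname{ess\,sup}r<1$.*

*Proof.* Necessity is part of Proposition 2.1. Assume that $\delta:=1-\operatorname{ess\,sup}r>0$. We claim that there are a constant $C$ and a compact operator $T$, from $L^2(\pi)$ to a Hilbert space, such that

$$\|f\|^2\le C\big(D_\lambda(f)+\|Tf\|^2\big)\qquad\text{for all }f\in L^2(\pi),\ \lambda=\pm1. \tag{2.5}$$

Grant this, and suppose that $\|K_0\|=1$. By self-adjointness, there are $\lambda=\pm1$ and unit vectors $f_j$ of mean zero with $(K_0-\lambda I)f_j\to0$. Since $\lambda$ is not an eigenvalue, every weak limit point of $(f_j)$ is zero, so $Tf_j\to0$. Also $D_\lambda(f_j)\to0$ by (2.2). This contradicts (2.5). Hence $\|K_0\|<1$.

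*Proof of the claim.*

*Step 1: eroding the flux.* Lemma 2.3 with $\varepsilon=\delta/2$ gives $a_0$ such that $\int a_0(x,y)\,dy\ge\delta_0\pi(x)$ a.e., where $\delta_0=\delta/(2M)$. Apply Lemma 2.4(a) at scale $2\tau$. In the integral against $h_1$, use $f(x)^2\le2(f(x)-\lambda f(y))^2+2f(y)^2$. We obtain

$$\delta_0\|f\|^2\le\int f(x)^2a_0^{2\tau}(w)\,dw+2D_\lambda(f)+3\varepsilon(2\tau)\|f\|^2.$$

Fix $\tau$ with $3\varepsilon(2\tau)\le\delta_0/2$, and put

$$b=a_0^\tau,\qquad u(w)=\Big(\frac1v\int_{B(x,\tau)}f^2\Big)^{1/2}.$$

We have $a_0^{2\tau}(w)\le b(w')$ for all $w'\in B(w,\tau)$. Averaging over $w'$ and using Fubini's theorem gives

$$\frac{\delta_0}2\|f\|^2\le2D_\lambda(f)+\int_{\{b>0\}}b(w)u(w)^2\,dw. \tag{2.6}$$

*Step 2: comparing neighbouring cubes.* We consider only points where $b>0$. At such a point, $f$ is square integrable on $B(x,\tau)$ and $B(y,\tau)$ by Lemma 2.4(b). Set

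$$m(w)=\frac\lambda v\int_{B(y,\tau)}f,\qquad\Delta(w)=\Big(\frac1v\int_{B(x,\tau)}(f-m(w))^2\Big)^{1/2}.$$

Then $u\le|m|+\Delta$. Since $a\ge b(w)$ a.e. on $B(w,\tau)$, Jensen's inequality gives

$$\begin{aligned}
b(w)\Delta(w)^2&\le v^{-2}\int_{B(w,\tau)}\big(f(x')-\lambda f(y')\big)^2a(w')\,dw',\\
b(w)m(w)^2&\le v^{-2}\int_{B(w,\tau)}f(y')^2a(w')\,dw'.
\end{aligned} \tag{2.7}$$

If $w'\in B(w,\tau)$, the cubes $B(x,\tau)$ and $B(x',\tau)$ intersect in volume at least $2^{-d}v$. The triangle inequality in $L^2$ of this intersection yields

$$|m(w)-m(w')|\le2^{d/2}\big(\Delta(w)+\Delta(w')\big). \tag{2.8}$$

*Step 3: distant cubes.* By Lemma 2.4(c), Lemma 2.2 applies to $b$ for some $s>0$. Let $R$ be as in that lemma and put $\kappa=e^{s\tau/4}>1$. Choose an integer $\ell$ such that

$$2\kappa^{-\ell}(\ell+1)^{2d}\le\delta_0/4,$$

and put $R'=R+\ell\tau\sqrt{2d}$. If $|w|>R'$, there are points $w_0=w,w_1,\dots,w_\ell$ with $w_{j+1}\in B(w_j,\tau)$ and $b(w_{j+1})\ge\kappa b(w_j)$. By (2.8),

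$$u(w)\le|m(w_\ell)|+C\sum_{j=0}^\ell\Delta(w_j).$$

Here and below, $C$ denotes constants independent of $f$ and $w$. Square this inequality and multiply by $b(w)$. Using $b(w)\le\kappa^{-j}b(w_j)$ and (2.7), we get

$$b(w)u(w)^2\le v^{-2}\int_{B(w,(\ell+1)\tau)}\Big[2\kappa^{-\ell}f(y')^2+C\big(f(x')-\lambda f(y')\big)^2\Big]a(w')\,dw'.$$

The points $w_j$ no longer appear, so they need not be chosen measurably. The cube of integration has volume $(\ell+1)^{2d}v^2$. Integrating in $w$ therefore gives

$$\int_{|w|>R'}bu^2\le\frac{\delta_0}4\|f\|^2+CD_\lambda(f). \tag{2.9}$$

*Step 4: the remaining cubes.* Define $T:L^2(\pi)\to L^2(\{|w|\le R'\},dw)$ by

$$Tf(w)=\frac{\sqrt{b(w)}}v\int_{B(y,\tau)}f,$$

with $Tf(w)=0$ if $b(w)=0$. By Lemma 2.4(b), $|Tf(w)|\le\|f\|/v$. So if $f_j\to0$ weakly, then $Tf_j\to0$ pointwise and boundedly, hence in norm. Thus $T$ is compact. Finally, $u^2\le2m^2+2\Delta^2$ and (2.7) give

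$$\int_{|w|\le R'}bu^2\le2\|Tf\|^2+2D_\lambda(f).$$

Together with (2.6) and (2.9), this proves (2.5). □

**Remark 2.1.**

1. Non-degeneracy holds for every proposal $\mu(x)+A(x)Z$ in which $Z$ has a fixed density and $\|A(x)^{-1}\|\le c$. Indeed, the preimage of each $S_i$ meets all lines of some direction in length at most $c\tau$, and the density of $Z$ can be approximated in $L^1$ by bounded functions of bounded support. Nothing is required of $\mu$. This covers the independence sampler, the random walk, autoregressive proposals, and MALA with its truncated and proximal versions. Condition (2.3) is preserved by mixtures with a common $\theta$ and by domination up to a constant. Multiple-try versions of these proposals are therefore covered too.

2. None of the three assumptions can be dropped. For the moment condition, see the Cauchy example of the introduction. For the other two, recall that a spectral gap bounds below the stationary probability of leaving a set of mass at most $1/2$, given a start in that set.

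   For tameness, take a Gaussian random walk on $\mathbb R$ with $\pi\propto e^{-V}$ and $V(x)=|x|\big(\frac54+\sin\log(1+|x|)\big)$. There is an exponential moment, and $\sup r<1$ because $V$ is Lipschitz. But $V'$ has arbitrarily large zeros and $V''\to0$. So $V$ varies by at most one on distant intervals of arbitrarily large length $L$, and these are left with probability $O(1/L)$.

   For non-degeneracy, take $\pi\propto e^{-|x|}$ and the proposal $N(x,(1+x^2)^{-1})$. The function $r$ is continuous, less than one, and vanishes at infinity. Yet $(t,\infty)$ is left with probability $O(1/t)$.

The theorem is informative even when nothing is rejected.

**Corollary 2.1.** *Consider a data augmentation chain which draws a latent variable $z$ given $x$, and then draws the new state from $N(\mu(z),\Sigma(z))$, where $\Sigma(z)\ge cI$ for a constant $c>0$. If the chain is tame and $\pi$ has an exponential moment, then it is geometrically ergodic.*

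*Proof.* The chain is reversible, with $r=0$ and $p>0$, so it is ergodic (Tierney (1994)). It is non-degenerate by Remark 2.1. □

For instance, the Albert-Chib sampler for probit regression satisfies (T2), its latent variables being drawn by inversion. A proper log-concave posterior has an exponential moment. The geometric ergodicity proved by Roy and Hobert (2007) is thus a special case.

For lighter tails we obtain the whole essential spectrum, with no assumption on $r$.

**Theorem 2.2.** *Let $P$ be a tame and non-degenerate MH chain with $\int e^{s|x|}\pi(dx)<\infty$ for all $s>0$. Then $U$ is compact, and $\sigma_{ess}(K)$ is the essential range of $r$.*

*Proof.* For $h\ge0$, let $\|h\|_*$ be the norm of the bilinear form $\iint f(x)g(y)h(x,y)\,dx\,dy$ on $L^2(\pi)$. This norm is monotone in $h$, and $\|a\|_*\le1$. If $h\le a$ and one marginal of $h$ is at most $\varepsilon\pi$, the Cauchy-Schwarz inequality gives $\|h\|_*\le\sqrt\varepsilon$.

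Given $\varepsilon,\tau>0$ and $\Lambda>1$, take $a_0$ and $M$ from Lemma 2.3 and put $b=a_0^\tau$. Lemma 2.2 now applies to $b$ with arbitrarily large $s$. So there is $R$ such that, for $|w|>R$ and a suitable $w'\in B(w,\tau)$,

$$\Lambda b(w)\le b(w')\le a_0(w).$$

Put $h=\min\{a,\ Mb1_{\{|w|\le R\}}\}$. By Lemma 2.4(b), $\iint h(x,y)^2/(\pi(x)\pi(y))\,dx\,dy<\infty$, so $h$ defines a Hilbert-Schmidt operator. Moreover, with $h_1,h_2$ as in Lemma 2.4(a),

$$0\le a-h\le(a-Ma_0)_++M\big(h_1+h_2+a/\Lambda\big).$$

Hence $\|a-h\|_*\le\sqrt\varepsilon+M\big(2\sqrt{\varepsilon(\tau)}+1/\Lambda\big)$. Choosing $\varepsilon$ first, and then $\tau$ and $\Lambda$, makes this arbitrarily small. So $U$ is compact.

As in Atchadé and Perron (2007), Weyl's theorem gives $\sigma_{ess}(K)=\sigma_{ess}(M_r)$. The latter is the essential range of $r$, because $\pi$ has no atoms. □

## 3 The Role of the Exponential Moment

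A geometrically ergodic chain with uniformly tight increments has an exponential moment (Jarner and Tweedie (2003)). This does not apply to MALA or HMC when the gradient is unbounded. For tame targets, tightness where the gradient is bounded turns out to be enough.

**Theorem 3.1.** *Let $\pi=e^{-V}$ with $V\in C^1(\mathbb R^d)$. Let $P$ be an ergodic, tame and non-degenerate MH chain such that $p$ is bounded and, for every $M$,*

$$\lim_{R\to\infty}\ \sup_{|\nabla V(x)|\le M}\int_{|y-x|>R}p(x,y)\,dy=0. \tag{3.1}$$

*Then $P$ is geometrically ergodic if and only if $\operatorname{ess\,sup}r<1$ and $\pi$ has an exponential moment.*

*Proof.* In view of Theorem 2.1 and Proposition 2.1, we assume geometric ergodicity and derive the moment. We have $\delta:=1-\operatorname{ess\,sup}r>0$ and $\gamma:=1-\|K_0\|>0$.

By symmetry of the flux, $\pi(x)p(x,y)\le C\pi(y)$ a.e. Integrating in $y$ gives $\delta\pi\le C$, so $\pi$ is bounded. Integrating only over $|y-x|\le R_0$, with $R_0$ large, and using (3.1), we get

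$$\pi(x)\le C\int_{|y-x|\le R_0}\pi(y)\,dy\qquad\text{if }|\nabla V(x)|<2. \tag{3.2}$$

Both bounds hold first almost everywhere, and then everywhere by continuity.

Let $\pi^*(x)=\max_z\pi(z)e^{-|z-x|}$. A maximizer exists and satisfies $|\nabla V(z)|\le1$. Applying (3.2) at this point gives

$$\pi^*(x)\le C\int e^{-|y-x|}\pi(y)\,dy.$$

By (O1), the number of intervals of monotonicity of $\pi$ on lines parallel to the axes is bounded. Hence, on every unit cube $H$ with sides parallel to the axes,

$$\int_H|\nabla\pi|\le C\sup_H\pi\le C\inf_H\pi^*.$$

Summing over a tiling by such cubes, we find that for every $g>0$ whose logarithm is $\frac12$-Lipschitz,

$$\int g|\nabla V|\,d\pi=\int g|\nabla\pi|\le C\int g\pi^*\le C_1\int g\,d\pi, \tag{3.3}$$

with $C_1$ independent of $g$.

We finish with the classical test function argument for exponential integrability. Take $f(x)=e^{s\min(|x|,L)}$ with $s\le1/4$, so that $(f(x)-f(y))_+\le f(x)\min(1,s|x-y|)$. By (3.3) with $g=f^2$,

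$$\begin{aligned}
\langle f,(I-K)f\rangle&=\iint(f(x)-f(y))_+^2\,a(x,y)\,dx\,dy\\
&\le\Big(\frac{C_1}M+\sup_{|\nabla V(x)|\le M}\int_{|y-x|>R}p(x,y)\,dy+s^2R^2\Big)\|f\|^2.
\end{aligned}$$

Choose $M$, then $R$, then $s$, so that the bracket is at most $\gamma/2$. The left-hand side is at least $\gamma(\|f\|^2-\pi(f)^2)$, so $\|f\|\le\sqrt2\,\pi(f)$.

Choose $R_1$ with $\pi(|x|>R_1)\le1/8$. Then $\pi(f)\le e^{sR_1}+\|f\|/\sqrt8$, and hence $\|f\|\le2\sqrt2\,e^{sR_1}$. Let $L\to\infty$. □

**Corollary 3.1.** *Let $\pi=e^{-V}$ with $V$ definable. Each of the following chains is geometrically ergodic if and only if $\operatorname{ess\,sup}r<1$ and $\pi$ has an exponential moment:*

1. *MALA with any step size, when $V\in C^1(\mathbb R^d)$;*
2. *HMC with standard Gaussian momentum and $n$ leapfrog steps of size $h$, when $V\in C^2(\mathbb R^d)$, $\|\nabla^2V\|\le L$ and $Ln^2h^2\le1$.*

*Proof.* Both chains are built from definable maps as in (T2). For MALA, the other hypotheses of Theorem 3.1 are immediate.

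For HMC, let $J_j$ be the derivative of the $j$-th position $x_j$ with respect to the initial momentum. The leapfrog recursion gives

$$J_j=jhI-h^2\sum_{i=1}^{j-1}(j-i)\nabla^2V(x_i)J_i.$$

Since $\sum_i(j-i)i\le j^3/6$, induction gives $\|J_j-jhI\|\le jh/4$ for $j\le n$. The map from the momentum to $x_n$ is thus a diffeomorphism of $\mathbb R^d$, bi-Lipschitz uniformly in $x$. Therefore

$$0<p(x,y)\le Ce^{-c|y-\mu(x)|^2},$$

where $\mu(x)$ is the endpoint for zero momentum. Since $\nabla V$ is Lipschitz, $|\mu(x)-x|\le C|\nabla V(x)|$. Ergodicity, non-degeneracy and (3.1) follow. □

**Remark 3.1.** If in addition $\nabla V$ is bounded, the acceptance ratios in Corollary 3.1 are bounded below when the Gaussian input lies in the unit ball. Then $\sup r<1$, and the exponential moment alone decides geometric ergodicity.

For general proposals the moment is not necessary, as independent sampling from $\pi$ shows. One might hope to replace it with an effective necessary and sufficient condition. This is impossible.

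**Theorem 3.2.** *There are a semialgebraic density $\pi$ on $\mathbb R^3$ and a computable sequence of proposal densities, semialgebraic with rational coefficients, with the following properties. All the resulting MH chains are ergodic, tame and non-degenerate, and have $\sup r<1$. No algorithm decides which of them are geometrically ergodic.*

*Proof.* A Turing machine is *mortal* if it halts from every state and every two-sided infinite tape. By compactness it then halts within a bounded time. Mortality is undecidable even for reversible machines, whose one-step map is injective (Kari and Ollinger (2008)).

We use the encoding of Moore (1990). Divide the unit square into equal vertical strips, one for each state. Within a strip, read the two halves of the tape as the digits of the two rescaled coordinates. Up to null sets, cylinder sets become rectangles. A reversible machine becomes an injective, area-preserving partial map $\Phi$, affine with rational coefficients on each of finitely many open rectangles. Let $H$ be the union of the halting rectangles. We may assume that $H\ne\emptyset$, since otherwise the machine is not mortal.

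For $A\subset(0,1)^2$, put $\hat A=\{(t,tz):t>1,\ z\in A\}$. Let $\mathcal S$ be this set for $A=(0,1)^2$, and let $\pi(t,tz)=t^{-4}$ on $\mathcal S$. The map $\hat\Phi(t,tz)=(t,t\Phi(z))$ is piecewise linear. Extend $\hat\Phi$ and $\hat\Phi^{-1}$ by the identity outside their domains. From $x$, propose:

- with probability $1/8$ each, a uniform point of $B(x,1)$, of $B(\hat\Phi x,1)$, or of $B(\hat\Phi^{-1}x,1)$;
- with probability $1/8$, and only if $x\in\hat H$, a point drawn from $\pi$;
- otherwise, a uniform point of a fixed cube outside $\mathcal S$.

The chain satisfies (T1) and is non-degenerate. For an open rectangle $A$, the set $\hat A$ is stable under addition of an open cone. Hence, for every $\rho>0$,

$$\inf_{x\in\hat A}\operatorname{vol}\big(\hat A\cap B(x,\rho)\big)>0. \tag{3.4}$$

The first component of the proposal therefore gives $\sup r<1$, and it also gives irreducibility. Since $r\ge1/2$, the chain is ergodic and $K\ge0$. So geometric ergodicity is equivalent to an inequality $\operatorname{Var}_\pi f\le CD_1(f)$. We show that this inequality holds exactly when the machine is mortal.

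*Mortal machines.* Let $A$ be an open rectangle inside one affine piece of $\Phi$. For small $\rho$, we have $a(x,y)\ge c\pi(x)$ whenever $x\in\hat A$ and $y\in\hat\Phi\hat A\cap B(\hat\Phi x,\rho)$. Indeed, both proposal densities are then at least $1/64$, and $\pi(x)$ and $\pi(y)$ are comparable. Average the inequality $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$ over these $y$. By (3.4),

$$\int_{\hat A}f^2d\pi\le CD_1(f)+C\int_{\hat\Phi\hat A}f^2d\pi.$$

Up to a null set, the square is a finite union of rectangles, each carried into $H$ by finitely many such steps. Hence $\|f\|^2\le CD_1(f)+C\int_{\hat H}f^2d\pi$. On $\hat H\times\hat H$ we have $a(x,y)\ge\pi(x)\pi(y)/8$. So the last integral is at most $CD_1(f)$ when $f$ has mean zero on $\hat H$. Subtracting a constant from $f$ gives $\operatorname{Var}_\pi f\le CD_1(f)$.

*Machines that are not mortal.* For every $n$, there is an open rectangle $A$ on which $n+1$ steps of $\Phi$ are defined and affine. Put

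$$g=\sum_{j=1}^n1_{\Phi^jA},\qquad f(t,tz)=\sqrt{g(z)}\,1_{\{t>L\}}.$$

Then $f$ vanishes on $\hat H$, $\|f\|^2=n|A|/L$, and $\pi(f)^2\le\|f\|^2/L$. Also,

$$\tfrac12D_1(f)\le\iint_{\mathcal S\times\mathcal S}\big(f(x)^2-f(y)^2\big)_+\,\pi(x)q(x,y)\,dx\,dy.$$

Rescale space by $1/L$. The uniform noise then tends to zero as $L\to\infty$, and dominated convergence gives

$$\limsup_{L\to\infty}\tfrac L2D_1(f)\le\frac18\int_{\{g>0\}}\big[(g-g\circ\Phi)_++(g-g\circ\Phi^{-1})_+\big]\,dz\le\frac{|A|}4.$$

The last step holds because the sums telescope, $\Phi$ being injective. The spectral gap is thus at most $1/(4n)$ for every $n$, so it is zero. □
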